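# The Price of Nonnegative Weights in Learning with Discrete Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares estimator for a discrete loss predicts by minimizing a weighted sum of losses against the training labels. Nowak-Vila, Bach and Rudi bounded its excess risk by $O(n^{-1/4})$, with explicit constants for multilabel and ranking losses. Its weights can be negative, so its inference step is more demanding than Bayes prediction for a known distribution.

We determine how far this requirement can be relaxed. With nonnegative weights, chosen in any way, the best worst-case rate is $\Theta(1/\sqrt{\log n})$, already for the Hamming loss. With weights of sum one and $\ell_1$ norm at most $n^a$, where $0<a\le 1/4$, it is $\Theta(n^{-a})$.

Other algorithms cannot avoid the obstruction in general. Tractable Bayes prediction implies tractable well-specified learning for all explicit low-rank losses if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. We also identify an inference problem whose tractability is necessary and sufficient for each loss.

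## 1 Introduction

Many methods for structured prediction have the form

$$
\widehat f(x)\in\arg\min_{z\in\mathcal Z}\ \sum_{i=1}^n\alpha_i(x)L(z,y_i),\tag{1}
$$

where $L$ is the loss and $y_1,\dots,y_n$ are the training labels. With nonnegative weights, (1) is the Bayes decision for an explicit distribution. Negative weights can make the problem much harder. For instance, they turn minimum cuts into maximum cuts. This raises two questions:

*(1) how much negative weight does a given learning rate require?*

*(2) if inference is tractable only for nonnegative weights, can some other algorithm learn efficiently?*

Three approaches are in use. (a) Nearest neighbors, kernel smoothing and forests have nonnegative weights [4, 5]. (b) The quadratic surrogate (QS) uses the signed weights of kernel ridge regression [2, 3, 7]. Nowak-Vila, Bach and Rudi [1] showed that its sample complexity is polynomial in the number of labels for many losses. (c) Projection methods return to the set of valid expectations, but need an additional oracle for that set [6].

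The positive results of [1] assume that inference can be solved with signed weights. Its negative statements, for ranking, argue from the hardness of Bayes prediction. This paper studies the gap between the two problems. Its contributions are as follows.

- We prove a lower bound for all estimators (1) in terms of the $\ell_1$ norm of their weights. The rate $n^{-1/4}$ requires a norm of order $n^{1/4}$, and nonnegative weights give only a logarithmic rate (Sec. 3.1).
- We give an estimator, valid for every discrete loss, that matches this bound for constant and for polynomial norms. In between, it is within a factor $O((\log n)^{1/4})$ (Sec. 3.2).
- We construct a constrained Hamming problem on which the trade-off binds all learning algorithms, under a worst-case complexity assumption (Sec. 4.1).
- We show that efficient learning is equivalent to approximate inference near the marginal polytope (Sec. 4.2).

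## 2 Background

Let $\mathcal Y$ and $\mathcal Z$ be finite sets of observations and predictions. We observe $n$ independent samples $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\mathcal Y$. The risk of a predictor is $\mathcal E(f)=\mathbb E L(f(X),Y)$, and $f^\star$ minimizes it. In bounds, $c$ and $C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or Hilbert norm.

### 2.1 Quadratic surrogate and weighted decoding

Following [1], fix an affine decomposition $L(z,y)=F_z\cdot U_y+c_0$ with $F_z,U_y\in\mathbb R^r$, and set

$$
U_{\max}=\max_y\|U_y\|_\infty,\qquad \mathsf A=\sqrt r\,U_{\max}\max_z\|F_z\|,\qquad g^*(x)=\mathbb E[U_Y\mid X=x].
$$

For the Hamming loss on $\{0,1\}^m$, write $s(y)=2y-\mathbf 1$. Then $U_y=s(y)$, $F_z=-s(z)/(2m)$ and $\mathsf A=1/2$.

Let $\mathsf k$ be a kernel with $\mathsf k(x,x)\le1$, reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. For $Q\ge1$, let $\mathcal P(Q)$ be the set of distributions with $\|g_j^*\|_{\mathcal H}\le QU_{\max}$ for every coordinate $j$.

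**The known rate.** Let $K$ be the Gram matrix and $K_x=(\mathsf k(x,x_i))_i$. The ridge weights and the ridge estimate are

$$
\beta(x)=(K+n\lambda I)^{-1}K_x,\qquad \widehat g_\lambda(x)=\sum_i\beta_i(x)U_{y_i}.
$$

The QS estimator is (1) with $\alpha=\beta$ and $\lambda=n^{-1/2}$. By [1, Thm. 3.1], its excess risk on $\mathcal P(Q)$ is $O(\mathsf AQ\,n^{-1/4})$ at any fixed confidence level. Its weights satisfy $\|\beta(x)\|_1\le n^{1/4}/2$ (Lemma B.1).

**Definition 2.1 (Bounded negativity).** Let $\Lambda\ge1$. A weight vector is *$\Lambda$-admissible* if $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le\Lambda$. Solving (1) for such weights is *$\Lambda$-decoding*. An estimator is *$\Lambda$-weighted* if each of its predictions solves (1) for some $\Lambda$-admissible weights.

The weights may depend arbitrarily on the test input, on the whole sample, and even on $P$. Their total negative mass is at most $(\Lambda-1)/2$. Thus $1$-decoding is Bayes prediction for an explicit distribution. For vectors $v_1,\dots,v_n$, define

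$$
H_\Lambda(v_1,\dots,v_n)=\Big\{\sum_i\alpha_iv_i:\ \alpha\text{ is }\Lambda\text{-admissible}\Big\}.
$$

This set is compact and convex, and $H_1$ is the convex hull.

## 3 Main Results

Throughout this section, $1\le\Lambda\le n^{1/4}$ and

$$
\nu=\frac{\log(2n)}{\log(2\Lambda)}.
$$

Table 1 collects the consequences of Thms. 3.2 and 3.3.

| Bound $\Lambda$ on the weights | Lower bound | Upper bound |
|---|---|---|
| $1$, or any constant | $1/\sqrt{\log n}$ | $1/\sqrt{\log n}$ |
| $n^a$, for fixed $0<a\le1/4$ | $n^{-a}$ | $n^{-a}$ |
| general | $1/\big(\Lambda\min\{\nu,\sqrt{\log 2n}\}\big)$ | $1/(\Lambda\sqrt\nu)$ |

*Table 1. Best worst-case excess risk of $\Lambda$-weighted estimators, up to constants, for fixed $\mathsf A$ and $Q$ and uniformly in the number of labels.*

### 3.1 Lower bounds for multilabel losses

We begin with an elementary instance of the obstruction.

**Example 3.1 (Hamming, Prec@k and F-score).** Let $m$ be large and $k=4\lfloor m/400\rfloor$. Reserve $k$ labels as decoys. Among the other labels, choose $2^{cm}$ sets of size $k$ with pairwise intersections at most $k/32$. Random sets have this property. The input is a uniformly chosen set $S$ from this family. The observation is $S$ together with a random quarter of the decoys. For the kernel $(1+|S\cap S'|)/(1+k)$ and the decompositions of [1], we have $Q=O(\sqrt m)$. Hence the QS estimator learns from polynomially many examples.

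Now take nonnegative weights and a test set $S$ absent from the sample. The vector $\theta=\sum_i\alpha_iy_i\in[0,1]^m$ has mean $1/4$ on the decoys and mean at most $1/32$ on $S$. So $J=\{j:\theta_j\ge1/8\}$ contains at least $k/7$ decoys and at most $k/4$ elements of $S$.

All observations have the same size, so for each of the three losses, (1) selects labels in decreasing order of $\theta$. The prediction therefore contains $J$ or is contained in $J$. It includes at least $k/7$ decoys or misses at least $3k/4$ elements of $S$, and either error costs a constant. For example, its expected F-score is below $0.87$, whereas $S$ scores $8/9$. Nonnegative weights thus need $2^{\Omega(m)}$ examples.

The next theorem covers signed weights and keeps both $\mathsf A$ and $Q$ bounded.

**Theorem 3.2 (Lower bound).** *Consider the Hamming loss on $m\ge C\Lambda^4\log^2(2n)$ labels, and the linear kernel on the unit ball of $\ell_2$. There is $P\in\mathcal P(1)$ such that every $\Lambda$-weighted estimator satisfies*

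$$
\mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^\star)\ \ge\ \frac{c}{\Lambda\min\{\nu,\sqrt{\log 2n}\}}.
$$

The proof is in Appendix A. The inputs are built from nearly orthogonal vectors, so that no admissible combination of training inputs points in the direction of a new input. Each label tests a random direction. The main step shows that label noise cannot repair the resulting errors, even when the weights are chosen after seeing the labels.

On the same distribution, the QS estimator has excess risk $O(n^{-1/4})$. A $\Lambda$-weighted estimator with this guarantee needs $\Lambda\ge cn^{1/4}$. Indeed, the theorem first gives $\Lambda\ge cn^{1/4}/\sqrt{\log 2n}$, which makes $\nu$ bounded, and then gives the claim.

### 3.2 A matching estimator for every loss

Given $x$, compute $\widehat g_\lambda(x)$ with $\lambda=n^{-1/2}$ and project it onto $H_\Lambda(U_{y_1},\dots,U_{y_n})$. Then solve (1) with the weights of the projection. This *projected QS estimator* adds one convex quadratic program to ridge regression and makes one call to a $\Lambda$-decoder.

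**Theorem 3.3 (Upper bound).** *For every discrete loss, every kernel and every $P\in\mathcal P(Q)$, the projected QS estimator satisfies*

$$
\mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^\star)\ \le\ \frac{C\,\mathsf AQ}{\Lambda\sqrt\nu}.
$$

The proof is in Appendix B. It rests on the following dimension-free fact.

**Lemma 3.4 (Large subsets of an ellipsoid).** *Let $v_i=W\phi_i\in\mathbb R^r$ for $1\le i\le N$, where $\|\phi_i\|\le1$ and $\|W\|_{\mathrm{HS}}\le Q$. Let $\Lambda\ge1$ and let $p\ge1$ be an integer. If $N\ge(2\Lambda)^{5p}$, then for some $i$,*

$$
\operatorname{dist}\big(v_i,\ H_\Lambda(v_j:j\ne i)\big)\le\frac{200\,Q}{\Lambda\sqrt p}.
$$

**Remark 3.5 (On sharpness).** The bounds of Thms. 3.2 and 3.3 differ by a factor of order $\min\{\sqrt\nu,\sqrt{\log2\Lambda}\}\le(\log 2n)^{1/4}$. We do not close this gap for intermediate $\Lambda$. Appendix A proves a lower bound $c/\sqrt d$ whenever $\mathbb R^d$ contains $2n$ unit vectors with inner products at most $1/(2\Lambda)$ in absolute value. Improving the order of Thm. 3.3 would therefore improve Alon's bound $d\ge c\Lambda^2\nu$ for such systems [8].

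The lower bound does not hold for every loss. For the 0-1 loss, (1) with weights of sum one returns a training label, and a single positive weight gives the same prediction.

## 4 Computational Considerations

By Thm. 3.3, a $\Lambda$-decoder suffices to reach excess risk $\varepsilon$ with

$$
n=(2\Lambda)^{O\left(1+\mathsf A^2Q^2/(\Lambda^2\varepsilon^2)\right)}\tag{2}
$$

examples. An algorithm could try to beat (2) by creating synthetic labels, calling the decoder repeatedly, or abandoning the form (1). We now give a lower bound that covers all such algorithms.

Complexity is measured by circuit size. A *learner* is a randomized circuit that reads a sample and a test input, and returns an element of $\mathcal Z$.

### 4.1 Tractable decoding with intractable learning

**Theorem 4.1 (Lower bound for all learners).** *Let $h:\{0,1\}^{k'}\to\{0,1\}^k$, with $k'\le k$, be injective and computed by a circuit of size $T$. Let $\Lambda\ge1$ be an integer. There are $m=O(k\Lambda^2)$ and $\mathcal Y\subset\{0,1\}^m$ such that the Hamming loss with $\mathcal Z=\mathcal Y\cup\{0\}$ has the following properties.*

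1. *Membership in $\mathcal Y$ and exact $\Lambda$-decoding have circuits of size polynomial in $T$, $m$ and the input length.*
2. *For a linear kernel and some $Q=O(\Lambda\sqrt k)$, any learner of size $S$ with expected excess risk at most $1/10$ on $\mathcal P(Q)$ yields a circuit of size $O(kS)+\operatorname{poly}(T,m)$ that inverts $h$ on its whole image.*

*For non-injective $h$, the same holds with the Hamming loss computed on a fixed subset of the coordinates.*

*Proof.* **Construction.** Let $N=2^9k\Lambda^2$, and choose a random linear map $\mathbb F_2^k\to(\mathbb F_2^2)^N$. By Hoeffding's inequality, a nonzero message has a fraction of zero symbols outside $\frac14\pm\frac1{16\Lambda}$ with probability at most $2e^{-4k}$. We can therefore fix a map for which any two distinct messages agree on a fraction $\frac14\pm\frac1{16\Lambda}$ of the positions.

Replace each symbol by its indicator vector. This gives words $E(a)\in\{0,1\}^{4N}$ of weight $N$. Set $m=4N+2k'$ and

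$$
\mathcal Y=\big\{(E(h(w)),\ \rho,\ w\oplus\rho):\ w,\rho\in\{0,1\}^{k'}\big\}.
$$

We call $h(w)$ the *message* of such a vector. The vector determines $w$, so membership is easy to test.

**Decoding.** Let $d_H$ be the unnormalized Hamming distance. If $z,y\in\mathcal Y$ have different messages, then

$$
\Big|d_H(z,y)-d_H(0,y)-\frac N2\Big|\le\frac N{8\Lambda}+2k.
$$

Suppose the message of $z$ differs from those of all the $y_i$. For admissible weights,

$$
\sum_i\alpha_i\big(d_H(z,y_i)-d_H(0,y_i)\big)\ge\frac N2-\frac N8-2k\Lambda>0.
$$

So every minimizer is $0$ or shares its message with some $y_i$. In the second case, injectivity shows that it has the same $w$ as $y_i$, and the best $\rho$ is found bit by bit. It remains to compare $n+1$ candidates.

**Learning.** Use inputs in $\{0,1\}^{4N}$ with the kernel $s(x)\cdot s(x')/(4N)$. Let $\Theta$ be any nonempty subset of the image of $h$. Draw $a$ uniformly from $\Theta$, and set

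$$
X=E(a),\qquad Y=(E(a),\rho,w_a\oplus\rho),
$$

where $w_a$ is a fixed preimage of $a$ and $\rho$ is uniform. Then $g^*(x)=(s(x),0,0)$, so this distribution belongs to $\mathcal P(2\sqrt N)$.

The last $2k'$ coordinates contribute the same expected loss to every prediction. A prediction without the message $a$ therefore has conditional excess risk at least $N/m\ge1/5$. Hence the learner returns a vector with message $a$ with probability at least $1/2$, and this vector reveals a preimage of $a$.

By fixing the sample and the random bits, we obtain a deterministic copy of the learner that succeeds on at least half of $\Theta$. Start with the whole image, remove the successes, and repeat. After at most $k+1$ rounds every point is covered. The inverter runs all these copies on $E(a)$ and checks their answers using $h$.

For non-injective $h$, compute the loss on the first $4N$ coordinates. The decoder then compares $0,y_1,\dots,y_n$, and the learning argument is unchanged. ∎

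Suppose that some polynomial-size family $h$ requires circuits of size $2^{\Omega(k)}$ to invert in the worst case, and let $\Lambda\le\operatorname{poly}(k)$. With $\varepsilon=1/10$, the theorem gives

$$
S\ge\exp\!\big(\Omega(\mathsf A^2Q^2/(\Lambda^2\varepsilon^2))\big).
$$

Under this assumption, the exponent in (2) is optimal among all algorithms, up to a factor $O(\log 2\Lambda)$. For Bayes decoding it is optimal up to a constant.

### 4.2 The inference problem that characterizes learning

Call a family of losses indexed by $m$ *explicit* if two conditions hold. First, $U_{\max}=1$, and $r$, $\mathsf A$ and the lengths of observations and predictions are polynomially bounded. Second, polynomial-size circuits test membership in $\mathcal Z$ and compute the rational vectors $F_z$ and $U_y$.

The family is *efficiently learnable* if, for every kernel on bit strings computed by a circuit of size $T$, some learner of size $\operatorname{poly}(m,T,Q,1/\varepsilon)$ has expected excess risk at most $\varepsilon$ on $\mathcal P(Q)$.

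Let $\mathcal M=\operatorname{conv}\{U_y:y\in\mathcal Y\}$ be the marginal polytope, and let $\mathcal G_b=[-1,1]^r\cap2^{-b}\mathbb Z^r$.

**Theorem 4.2 (Characterization).** *For an explicit family, the following are equivalent.*

1. *The family is efficiently learnable.*
2. *There are a polynomial $q=q(m,b,1/\varepsilon)$ and circuits of size at most $q$ with this property: given $\theta\in\mathcal G_b$ at $\ell_\infty$ distance at most $1/q$ from $\mathcal M$, they return $z$ with $F_z\cdot\theta\le\min_{z'}F_{z'}\cdot\theta+\varepsilon$.*

*When these hold, ridge regression followed by the circuit in (2.) is an efficient learner.*

The proof is in Appendix C. The second condition can be much easier than inference for arbitrary $\theta$. For example, let $y$ be an edge set, let $z$ be a cut separating two fixed terminals, and let the loss count the edges of $y$ that are cut. Near $\mathcal M$, one sets the negative entries of $\theta$ to zero and computes a minimum cut. For arbitrary $\theta$ the problem is NP-hard.

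**Corollary 4.3.** *The following are equivalent: (i) every explicit family with polynomial-size circuits for exact Bayes decoding is efficiently learnable; (ii) $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Under (ii), polynomial-size circuits minimize $F_z\cdot\theta$ for every $\theta$, so Thm. 4.2 gives (i).

Conversely, let $h$ map a formula and an assignment to the formula followed by the truth value of the assignment, padded to the input length. Apply Thm. 4.1 with $\Lambda=1$. Under (i), polynomial-size circuits invert $h$, and so find satisfying assignments for all satisfiable formulas. ∎

## 5 Related Works & Discussion

**Weighted estimators.** The QS framework is developed in [2, 3, 7]. The constants $\mathsf A$ and $Q$ come from [1]. Cabannes, Rudi and Bach [4] obtain fast rates for both ridge and nearest-neighbor weights under further assumptions. Bertsimas and Kallus [5] use rules of the form (1) in stochastic optimization. Recent work on the sharpness of the QS, such as [17], bounds the surrogate dimension. We are not aware of an earlier trade-off between negative mass and excess risk in this model.

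Blondel [6] projects onto the marginal polytope or a tractable superset. Our estimator projects onto a set generated by the sample. Methods that use synthetic labels, or separate weights for each label, fall outside Thm. 3.2 and can solve the unconstrained Hamming problem. Thm. 4.1 shows that no such remedy works for all losses.

**Geometry.** It is classical that exponentially many random points may be needed before their convex hull contains a new one [10]. Our leave-one-out step follows Efron [15]. The trace inequality and entrywise powers in Lemma 3.4 are adapted from Alon [8]; Latała and Nayar [9] use such powers for moments of random vectors. Here the rank is unbounded, and we replace it by a Hilbert–Schmidt norm after localizing the leading singular directions.

**Hardness.** Montanari [12] and Bresler, Gamarnik and Shah [13] show that reducing data to sufficient statistics can make estimation intractable. In Thm. 4.1 the learner keeps all its data, and the difficulty appears at a new input. Reductions from function inversion to learning go back to Kearns and Valiant [18]. The passage from a distribution-free learner to small circuits follows Schapire [14].

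The hard label set of Thm. 4.1 is constructed for the purpose, and Thm. 4.2 is non-uniform. We leave open whether a loss in common use exhibits the same computational gap.

# Supplementary Material

## A Proof of the lower bound

We first construct the inputs and then prove Thm. 3.2.

### A.1 Nearly orthogonal vectors

**Lemma A.1.** *For some $3\le d\le C\Lambda^2\min\{\nu^2,\log2n\}$, there are $2n$ unit vectors in $\mathbb R^d$ whose pairwise inner products have absolute value at most $1/(2\Lambda)$.*

*Proof.* Two independent normalized sign vectors violate the condition with probability at most $2e^{-d/(8\Lambda^2)}$. By a union bound, $d=\lceil16\Lambda^2\log2n\rceil$ suffices.

The second construction is DeVore's [11]. Let $k=\lceil\nu\rceil$ and choose a prime $q\in[2\Lambda k,4\Lambda k]$. There are $q^k\ge2n$ polynomials of degree less than $k$ over $\mathbb F_q$. The normalized indicator vectors of their graphs lie in $\mathbb R^{q^2}$ and have inner products in $[0,k/q]$. Take the smaller of the two dimensions. ∎

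### A.2 Proof of Theorem 3.2

**The distribution.** Let $D=d+1$. Let $X=(1,u)/\sqrt2\in\mathbb R^D$, where $u$ is uniform among the vectors of Lemma A.1. Draw $w_1,\dots,w_m$ independently and uniformly from the sphere of radius $1/2$ in $\mathbb R^D$. Given $X=x$, let the signs $s_j(Y)$ be independent with means $w_j\cdot x$. Every choice of the $w_j$ gives a distribution in $\mathcal P(1)$.

With probability $(1-\frac1{2n})^n\ge\frac12$, the test input $x=(1,u)/\sqrt2$ differs from all training inputs $x_i=(1,u_i)/\sqrt2$. Condition on such inputs. The tuples $(w_j,s_j(y_1),\dots,s_j(y_n))$ are then independent and identically distributed over $j$. Put

$$
\theta_j(\alpha)=\sum_i\alpha_is_j(y_i).
$$

Every solution of (1) omits label $j$ when $\theta_j(\alpha)<0$. If also $w_j\cdot x>0$, this contributes $(w_j\cdot x)/m$ to the conditional excess risk.

**Fixed weights.** Let $e=(1,0)$ and $e'=(0,u)$. For admissible $\alpha$,

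$$
\sqrt2\,x=e+e',\qquad \sqrt2\sum_i\alpha_ix_i=e+ae'+v,
$$

where $v\perp e,e'$ and $|a|=|\sum_i\alpha_i\,u_i\cdot u|\le1/2$.

Set $t=1/(50\sqrt D)$, and define the event

$$
B_j=\{w_j\cdot e\in[-7t,-6t],\quad w_j\cdot e'\in[8t,10t]\}.
$$

Two coordinates of a uniform unit vector in $\mathbb R^D$ have density $\frac{D-2}{2\pi}(1-\|\cdot\|^2)^{(D-4)/2}$. This density is at least $cD$ on the rectangle corresponding to $B_j$, whose area is $8t^2$. So $\Pr(B_j)\ge c$.

On $B_j$ we have $w_j\cdot x\ge t/2$ and $w_j\cdot(e+ae')\le-t$. Given the two coordinates that define $B_j$, the variable $w_j\cdot v$ is symmetric. Hence, with conditional probability at least $1/2$,

$$
w_j\cdot\sum_i\alpha_ix_i\le-t/2.
$$

Now condition on $w_j$, and consider the noise $\xi=\sum_i\alpha_i(s_j(y_i)-w_j\cdot x_i)$. The variables in parentheses are independent and centered. They are bounded by $3/2$ and have variance at least $3/4$, so each has fourth moment at most three times its squared variance. It follows that $\mathbb E\xi^4\le3\sigma^4$, where $\sigma^2=\mathbb E\xi^2>0$. The inequalities of Hölder and Cauchy–Schwarz give

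$$
\frac\sigma{\sqrt3}\le\mathbb E|\xi|=2\,\mathbb E\max(-\xi,0)\le2\sigma\sqrt{\Pr(\xi\le0)}.
$$

Thus $\Pr(\xi\le0)\ge1/12$. For a universal $c_1>0$ and every fixed admissible $\alpha$, we obtain

$$
\Pr\big(B_j,\ \theta_j(\alpha)\le-t/2\big)\ge c_1.\tag{3}
$$

**All weights at once.** Let $\chi$ equal $1$ on $(-\infty,-t/2]$, equal $0$ on $[0,\infty)$, and be linear in between. Define

$$
Z(\alpha)=\frac1m\sum_j\mathbf 1_{B_j}\,\chi(\theta_j(\alpha)).
$$

By (3), $\mathbb EZ(\alpha)\ge c_1$. Let $\epsilon_j$ be independent uniform signs. Symmetrization, followed by the contraction inequality [16] for the $(2/t)$-Lipschitz functions $\mathbf 1_{B_j}\chi$, gives

$$
\mathbb E\sup_\alpha\big(\mathbb EZ(\alpha)-Z(\alpha)\big)
\le\frac4{tm}\,\mathbb E\sup_\alpha\sum_j\epsilon_j\theta_j(\alpha)
\le\frac{4\Lambda}{tm}\,\mathbb E\max_i\Big|\sum_j\epsilon_js_j(y_i)\Big|
\le\frac{4\Lambda}t\sqrt{\frac{2\log2n}m}.
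$$

This is at most $c_1/2$ when $m\ge Cd\Lambda^2\log2n$, which holds by assumption. Hence $\mathbb E\inf_\alpha Z(\alpha)\ge c_1/2$.

Every prediction obtained from admissible weights has conditional excess risk at least $(t/2)\inf_\alpha Z(\alpha)$. Averaging over the inputs, the best such prediction has expected excess risk at least $c_1t/8\ge c/\sqrt d$. This quantity does not refer to an estimator, so one choice of $w_1,\dots,w_m$ gives the bound for all estimators. Lemma A.1 completes the proof. ∎

## B Proof of the upper bound

Rescale $F$ and $U$ inversely so that $\sqrt r\,U_{\max}=1$. This changes neither $\mathsf A$, $Q$ nor the estimator. Then $\|U_y\|\le1$, $\|F_z\|\le\mathsf A$, and $g^*=W\phi$ with $\|W\|_{\mathrm{HS}}\le Q$. If $z$ minimizes $F_z\cdot\theta$, then

$$
F_z\cdot g^*(x)-\min_{z'}F_{z'}\cdot g^*(x)\le2\mathsf A\,\|\theta-g^*(x)\|.\tag{4}
$$

### B.1 Prerequisites

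The first lemma is a standard estimate for ridge regression.

**Lemma B.1.** *Let $\lambda\ge n^{-1/2}$. Then $\|\beta(x)\|_1\le1/(2\sqrt\lambda)$. Moreover, for every $\psi\in\mathcal H$,*

$$
\mathbb E\Big(\psi(X)-\sum_i\beta_i(X)\psi(x_i)\Big)^2\le2\lambda\|\psi\|^2,
\qquad\text{and}\qquad
\mathbb E\|\widehat g_\lambda(X)-g^*(X)\|^2\le3\lambda Q^2.
$$

*Proof.* Let $\Sigma=\mathbb E\,\phi(X)\otimes\phi(X)$, and let $\widehat\Sigma$ be its empirical version. We have $\beta_i(x)=\frac1n\langle\phi(x_i),(\widehat\Sigma+\lambda)^{-1}\phi(x)\rangle$. Hence $\|\beta(x)\|^2\le1/(4n\lambda)$, which gives the first claim.

The residual of $\psi$ is the function $\eta=\lambda(\widehat\Sigma+\lambda)^{-1}\psi$. It satisfies $\|\eta\|\le\|\psi\|$ and $\langle\eta,\widehat\Sigma\eta\rangle\le\lambda\|\psi\|^2/4$. Since $\mathbb E\|\Sigma-\widehat\Sigma\|_{\mathrm{HS}}\le n^{-1/2}\le\lambda$, we get $\mathbb E\langle\eta,\Sigma\eta\rangle\le2\lambda\|\psi\|^2$.

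Sum this bound over the coordinates of $g^*$. The label noise adds at most $\mathbb E\|\beta(X)\|^2\le\lambda/4$, which proves the last claim. ∎

**Lemma B.2 (Trace inequality).** *Let $M_{ij}=\langle u_i,V\psi_j\rangle$ for $i,j\le N$, where $\|u_i\|,\|\psi_j\|\le1$ and $\|V\|_{\mathrm{HS}}^2\le d$. If $M_{ii}=1$ and $|M_{ij}|\le\mu$ for $i\ne j$, then*

$$
16d\,(\mu^2+1/N)\ge1.
$$

*Proof.* Let $\Psi$ be the operator with columns $\psi_j$. Let $R$ project onto the eigenspaces of $\Psi^*\Psi$ with eigenvalues above $N/(4d)$. Since $\operatorname{tr}\Psi^*\Psi\le N$, the rank of $R$ is at most $4d$. By Cauchy–Schwarz,

$$
\operatorname{tr}M(I-R)\le\sqrt N\,\|V\|_{\mathrm{HS}}\,\|\Psi(I-R)\|_{\mathrm{op}}\le N/2.
$$

As $\operatorname{tr}M=N$, it follows that $N/2\le\operatorname{tr}MR\le\sqrt{4d}\,\sqrt{N+N^2\mu^2}$. ∎

### B.2 Proof of Lemma 3.4

Let $\varepsilon=200Q/(\Lambda\sqrt p)$. Suppose that every $v_i$ is at distance more than $\varepsilon$ from $H_\Lambda$ of the others. By adding zero coordinates, assume $r\ge p$.

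**Localizing the leading directions.** Let $\Pi$ project onto the first $p$ left singular vectors of $W$. In that basis, $\|\Pi v_i\|_1\le Q$ by Cauchy–Schwarz. Partition $\mathbb R^p$ into cubes of side $\delta=\varepsilon/(2\Lambda\sqrt p)$. The integer index of an occupied cube has $\ell_1$ norm at most $Q/\delta+p$. So the number of occupied cubes is at most

$$
2^p\binom{\lfloor Q/\delta\rfloor+2p}{p}\le\Big(2e\Big(2+\frac{\Lambda^2}{100}\Big)\Big)^p\le(11\Lambda^2)^p.
$$

Some cube contains at least $2\Lambda^{2p}$ of the points. Rename them $v_0,\dots,v_{N'}$, where $N'\ge\Lambda^{2p}$.

Within this cube, every admissible combination satisfies $\|\Pi(v_i-\sum_j\alpha_jv_j)\|\le\Lambda\delta\sqrt p=\varepsilon/2$. Put $W'=(I-\Pi)W$ and $v_i'=W'\phi_i$. Each $v_i'$ is then at distance more than $\varepsilon/2$ from $H_\Lambda$ of the other $v_j'$.

The singular values $\sigma_l$ of $W'$ satisfy $\sigma_l^2\le Q^2/p$ and $\sum_l\sigma_l^2\le Q^2$. If $\Lambda\le5$, then $\|v_0'-v_1'\|\le2Q/\sqrt p\le\varepsilon/2$, a contradiction. Assume from now on that $\Lambda>5$.

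**A matrix close to the identity.** For $i\ge1$, let $\psi_i=(\phi_i-\phi_0)/2$ and $t_i=v_i'-v_0'=2W'\psi_i$. Since $1+2(2\Lambda/5)\le\Lambda$, the set $H_\Lambda(v_j':j\ne i)$ contains

$$
v_0'+\Big\{\sum_{j\ne0,i}\gamma_jt_j:\ \|\gamma\|_1\le2\Lambda/5\Big\}.
$$

By separation, there is a unit vector $u_i$ with

$$
u_i\cdot t_i>\frac\varepsilon2+\frac{2\Lambda}5\max_{j\ne0,i}|u_i\cdot t_j|.
$$

Shrink $u_i$ until $u_i\cdot t_i=\varepsilon/2$. With $V=4W'/\varepsilon$, the matrix $M_{ij}=\langle u_i,V\psi_j\rangle$ has unit diagonal. Its other entries are at most $5/(2\Lambda)$ in absolute value.

**Taking powers.** We have $M_{ij}^p=\langle u_i^{\otimes p},V_p\,\psi_j^{\otimes p}\rangle$, where $V_p$ is the restriction of $V^{\otimes p}$ to symmetric tensors. Its singular values are the products of $p$ singular values of $V$, one product for each multiset of indices. Thus $\|V_p\|_{\mathrm{HS}}^2=(4/\varepsilon)^{2p}h_p$, where

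$$
\sum_{a\ge0}h_a\zeta^a=\prod_l(1-\zeta\sigma_l^2)^{-1}.
$$

At $\zeta=p/(2Q^2)$, we have $\zeta\sigma_l^2\le1/2$, so the product is at most $\exp(2\zeta Q^2)=e^p$. Therefore $h_p\le(2eQ^2/p)^p$, and

$$
\|V_p\|_{\mathrm{HS}}^2\le(e\Lambda^2/1250)^p.
$$

Apply Lemma B.2 to the matrix $(M_{ij}^p)$, with $\mu=(5/(2\Lambda))^p$. Since $1/N'\le\mu^2$,

$$
1\le32\Big(\frac{e\Lambda^2}{1250}\cdot\frac{25}{4\Lambda^2}\Big)^p=32\Big(\frac e{200}\Big)^p<1.
$$

This is a contradiction. ∎

### B.3 Proof of Theorem 3.3

Let $H=H_\Lambda(U_{y_1},\dots,U_{y_n})$, and let $\theta(x)$ be the projection of $\widehat g_\lambda(x)$ onto $H$. Projections are nonexpansive, so Lemma B.1 gives

$$
\mathbb E\|\theta(X)-g^*(X)\|\le\sqrt3\,Qn^{-1/4}+\mathbb E\operatorname{dist}(g^*(X),H).
$$

By (4), it suffices to bound both terms by $CQ/(\Lambda\sqrt\nu)$.

**Case $\nu\ge20$.** Let $p=\lfloor\nu/20\rfloor$, $\varepsilon=200Q/(\Lambda\sqrt p)$ and $b=\lfloor\sqrt n\rfloor$. Among $b+1$ independent copies of $g^*(X)$, call a point *isolated* if it is farther than $\varepsilon$ from $H_\Lambda$ of the others. Applying Lemma 3.4 to the isolated points shows that there are fewer than $(2\Lambda)^{5p}\le(2n)^{1/4}$ of them. By exchangeability, the last point is isolated with probability at most $2n^{-1/4}$. The distance is always at most $2$.

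Take $b$ disjoint batches of $b$ training examples. In each batch, choose admissible weights that best approximate $g^*(X)$ by a combination of the $g^*(x_i)$. These weights depend on the inputs but not on the labels. Their average $\alpha$ over the batches is admissible and satisfies

$$
\mathbb E\Big\|g^*(X)-\sum_i\alpha_ig^*(x_i)\Big\|\le\varepsilon+4n^{-1/4},\qquad\|\alpha\|^2\le\Lambda^2/b.
$$

Given the inputs, the vectors $U_{y_i}-g^*(x_i)$ are independent and centered, with second moment at most $1$. Hence

$$
\mathbb E\operatorname{dist}(g^*(X),H)\le\varepsilon+4n^{-1/4}+\Lambda/\sqrt b.
$$

Since $2\Lambda\le(2n)^{1/20}$, we have $\Lambda n^{-1/4}\le C/(\Lambda\sqrt\nu)$. Both terms satisfy the required bound.

**Case $\nu<20$.** It suffices to prove a bound $CQ/\Lambda$. The first term satisfies it because $\Lambda\le n^{1/4}$. The second is at most $2$, so we may assume $\Lambda\ge2$.

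Take the ridge weights $\beta$ for the kernel $(\mathsf k+1)/2$, with regularization $4/\Lambda^2\ge n^{-1/2}$. In this space, $g^*$ has norm at most $\sqrt2Q$ and the constant function $1$ has norm at most $\sqrt2$. Lemma B.1 gives

$$
\|\beta\|_1\le\frac\Lambda4,\qquad
\mathbb E\Big|1-\sum_i\beta_i\Big|\le\frac C\Lambda,\qquad
\mathbb E\Big\|g^*(X)-\sum_i\beta_iU_{y_i}\Big\|\le\frac{CQ}\Lambda.
$$

The weights $\alpha_i=\beta_i+(1-\sum_j\beta_j)/n$ sum to one and have $\ell_1$ norm at most $1+\Lambda/2\le\Lambda$. They give a point of $H$ at expected distance at most $CQ/\Lambda$ from $g^*(X)$. ∎

## C Proof of the characterization

We prove Thm. 4.2. Here $U_{\max}=1$, so $\|F_z\|_1\le\mathsf A$. Replacing $\mathsf A$ by an upper bound, we assume $\mathsf A\ge1$. We also assume $\varepsilon\le1$.

**From inference to learning.** Let $\delta=\min\{1/q,\varepsilon/\mathsf A\}$. Since $q$ is polynomial, we can choose $b=O(\log(2m/\varepsilon))$ with $2^{-b}\le\delta/2$. By Lemma B.1 and Markov's inequality, polynomially many examples ensure

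$$
\|\widehat g_\lambda(X)-g^*(X)\|_\infty\le\delta/2
$$

with probability at least $1-\varepsilon/\mathsf A$. Taking $n$ to be a square, the ridge estimate is computed by rational linear algebra.

Clip the estimate to $[-1,1]^r$, round it to $\mathcal G_b$, and apply the inference circuit. If the output is not in $\mathcal Z$, replace it by a fixed prediction. On the event above, the conditional excess risk is at most $\varepsilon+2\mathsf A\delta\le3\varepsilon$. Otherwise it is at most $2\mathsf A$. The expected excess risk is therefore at most $5\varepsilon$.

**From learning to inference.** Take $\mathcal X=\mathcal G_b$ and

$$
\mathsf k(\theta,\theta')=\frac12\Big(\frac{\theta\cdot\theta'}r+\mathbf 1(\theta=\theta')\Big).
$$

Fix a learner for this kernel with $Q=2r$ and accuracy $\varepsilon/8$, and let $n$ be its sample size. Set

$$
N=4(n+1)^2,\qquad\delta=\min\{N^{-1/2},\ \varepsilon/(4\mathsf A)\}.
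$$

Let $\Theta$ be any nonempty set of grid points within $\ell_\infty$ distance $\delta$ of $\mathcal M$. For each $\theta\in\Theta$, choose a distribution $p_\theta$ on $\mathcal Y$ under which $U_Y$ has mean $\bar\theta$, with $\|\bar\theta-\theta\|_\infty\le\delta$.

Draw a list of $N$ independent uniform points of $\Theta$. Let $X$ be a uniform entry of the list, and let $Y\sim p_X$. Each coordinate of $g^*$ is the sum of a coordinate function and a function bounded by $\delta$ and supported on the list. Its squared norm is at most $2r+2N\delta^2\le Q^2$. Every list therefore gives a distribution in $\mathcal P(Q)$.

By Markov's inequality, with probability at least $3/4$ the prediction at the test point $\theta$ is $\varepsilon/2$-optimal for $\bar\theta$. It is then $\varepsilon$-optimal for $\theta$, because $2\mathsf A\delta\le\varepsilon/2$.

With probability at least $7/8$, the $n+1$ sampled positions in the list are distinct. Conditionally on this event, and averaging over the list, the training and test inputs are independent and uniform on $\Theta$. Under independent sampling from $\Theta$, the learner thus succeeds with probability at least $5/8$. Fixing the sample and the random bits gives a deterministic circuit that returns an $\varepsilon$-optimal prediction on at least half of $\Theta$.

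Start with all grid points within distance $\delta$ of $\mathcal M$, remove the successes, and repeat. After $O(r(b+1))$ rounds, every point is covered. Run all the resulting circuits, and return the valid prediction with the smallest value of $F_z\cdot\theta$. The total size and $1/\delta$ are both polynomial in $m$, $b$ and $1/\varepsilon$. Taking $q$ to bound both proves the second condition. ∎
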